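# Minimal Inequalities for Bounded Mixed-Integer Programs: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Jeroslow's characterization of minimal inequalities for bounded mixed-integer programs. One identity handles integer and continuous columns, and necessity and sufficiency, together. The number of variables may be infinite. In that generality, the limit in the condition on continuous columns, as stated in Jeroslow's 1975 report, must be replaced by an upper limit: we exhibit a minimal inequality for which the limit does not exist. With finitely many integer variables, we prove the original statement unchanged.

**Key Words**

1. Mixed-integer programming.
2. Minimal inequalities.
3. Value functions.
4. Lifting.

---

Jeroslow [7, Theorems 8 and 9] characterized the minimal inequalities of a bounded mixed-integer program through its value function, carrying over to such programs the conditions found for the group problem in [5], [6], [8]. We prove his two theorems (Theorems 4 and 5 below) by a direct calculation.

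One correction is unavoidable. Theorem 8 of [7] allows infinitely many variables, and asserts that a certain difference quotient converges whenever the inequality is minimal. This assertion is false (Example 8). We prove the theorem with an upper limit in place of the limit, which also yields the sufficiency half as originally stated. We then recover the limit when the integer variables are finite in number (Theorem 7). Every other assertion of the two theorems is proved as it stands.

Section 1 contains three short lemmas. Section 2 derives the characterization from them and compares the argument with earlier ones. Section 3 deals with the limit.

The idea is that a coefficient is irreducible exactly when the ratio of the slack to its variable $x_j$ has infimum zero. If $x_j$ is bounded, we may replace it in this ratio by $\min(x_j,\theta)$, for any $\theta>0$. The new infimum can be read off from the value function. Taking $\theta=1$ gives the condition for integer columns, and letting $\theta\to0$ gives the condition for continuous ones.

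## Section 1: Slacks and the Value Function

Let $A$ and $B$ be disjoint index sets, possibly infinite. Each $j\in A\cup B$ has a column $m_j\in R^p$. Let $S(v)$ be the set of finitely supported vectors $x\ge0$ with

$$\sum_j m_jx_j=v,\qquad x_j \text{ integer for } j\in A,$$

and let $M=\{v\mid S(v)\ne\emptyset\}$. We write $e_j$ for the $j$th unit vector. (For $j\in B$, our $m_j$ and $\pi_j$ are the $p_j$ and $\sigma_j$ of [7].)

Fix a right-hand side $d$ and an inequality

$$\pi x=\sum_j\pi_jx_j\ \ge\ \pi_0, \tag{1}$$

where $\pi_0\in R$, $\pi_j\in R\cup\{-\infty\}$, and $0\cdot(-\infty)=0$. The inequality is *valid* if it holds on $S(d)$. It is *minimal* if it is valid and no other valid inequality $\pi'x\ge\pi_0'$ has $\pi'\le\pi$ and $\pi_0'\ge\pi_0$. The *value function* and its upper derivative at zero are

$$G(v)=\inf\{\pi x\mid x\in S(v)\},\qquad \bar G(v)=\limsup_{\delta\to0+}G(\delta v)/\delta,$$

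with $\inf\emptyset=+\infty$. Thus (1) is valid exactly when $G(d)\ge\pi_0$.

Call $j$ *active* if $x_j>0$ for some $x\in S(d)$. If (1) is valid, then $\pi_j$ is finite for every active $j$, and the *slack* $s(x)=\pi x-\pi_0$ is finite and nonnegative on $S(d)$. A point $x\in S(d)$ is *tight* if $s(x)=0$.

**Lemma 1:** *A valid inequality (1) is minimal if and only if $G(d)=\pi_0$, every inactive $j$ has $\pi_j=-\infty$, and every active $j$ satisfies*

$$\inf\{\,s(x)/x_j\mid x\in S(d),\ x_j>0\,\}=0. \tag{2}$$

**Proof:** If several entries of (1) can be improved together, then any one of them can be improved alone, since $x\ge0$. So we test the entries singly. The constant $\pi_0$ can be raised exactly when $G(d)>\pi_0$. An inactive coefficient has no effect on validity. An active coefficient can be lowered by $\varepsilon>0$ exactly when $s(x)\ge\varepsilon x_j$ throughout $S(d)$. Q.E.D.

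A *step* for $j$ is a number $\delta>0$, required to be an integer if $j\in A$. For a step $\delta$, put

$$g_j(\delta)=\frac{G(\delta m_j)}{\delta},\qquad q_j(\delta)=\frac{\pi_0-G(d-\delta m_j)}{\delta}.$$

**Lemma 2:** *If (1) is valid, $j$ is active, and $\delta$ is a step for $j$, then*

$$\pi_j-q_j(\delta)=\inf\{\,s(x)/\delta\mid x\in S(d),\ x_j\ge\delta\,\} \tag{3}$$

*and*

$$q_j(\delta)\le g_j(\delta)\le\pi_j. \tag{4}$$

**Proof:** Adding $\delta e_j$ maps $S(d-\delta m_j)$ bijectively onto $\{x\in S(d)\mid x_j\ge\delta\}$, and adds $\delta\pi_j$ to the cost. This gives (3).

If $y\in S(\delta m_j)$ and $z\in S(d-\delta m_j)$, then $y+z\in S(d)$, so $\pi y+\pi z\ge\pi_0$. Taking infima gives the left half of (4), which is trivial if there is no such $z$. The right half holds because $\delta e_j\in S(\delta m_j)$. Q.E.D.

**Lemma 3:** *Let (1) be valid, let $j$ be active with $x_j\le U$ on $S(d)$, and let $\theta$ be any step for $j$. Then (2) holds if and only if $\sup_{\delta\le\theta}q_j(\delta)=\pi_j$, the supremum being over steps.*

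**Proof:** Take the infimum of (3) over steps $\delta\le\theta$. For a given $x$ with $x_j>0$, the best choice of $\delta$ is the largest one allowed, namely $\min(x_j,\theta)$. Hence

$$\pi_j-\sup_{\delta\le\theta}q_j(\delta)=\inf\left\{\frac{s(x)}{\min(x_j,\theta)}\ \middle|\ x\in S(d),\ x_j>0\right\}. \tag{5}$$

Since

$$\min(x_j,\theta)\ \le\ x_j\ \le\ \max(1,U/\theta)\cdot\min(x_j,\theta), \tag{6}$$

the infima in (2) and (5) vanish together. Q.E.D.

## Section 2: The Characterization

The constraints are *bounded* if each coordinate $x_j$ is bounded on $S(d)$. The bound may depend on $j$.

**Theorem 4:** *For bounded constraints, with $A$ and $B$ arbitrary, (1) is minimal if and only if the following conditions hold.*

*1) $G(d)=\pi_0$; $\ G(m_j)=\pi_j$ for $j\in A$; and $\bar G(m_j)=\pi_j$ for $j\in B$.*

*2) Each inactive $j\in A$ has $\pi_j=-\infty$. Each active $j\in A$ has $\pi_j>-\infty$, $\ d-m_j\in M$, and*

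$$G(m_j)+G(d-m_j)=G(d).$$

*3) Each inactive $j\in B$ has $\pi_j=-\infty$. Each active $j\in B$ has $\pi_j>-\infty$, $\ d-\delta m_j\in M$ for all small $\delta>0$, and*

$$\bar G(m_j)=\limsup_{\delta\to0+}\frac{G(d)-G(d-\delta m_j)}{\delta}. \tag{7}$$

**Proof:** Both sides of the equivalence imply that $G(d)=\pi_0$ and that the inactive coefficients are $-\infty$, so we assume these two facts. In particular, (1) is valid. For inactive $j$, condition 1) is then automatic, because $G(\delta m_j)\le\delta\pi_j=-\infty$ for every step $\delta$.

Let $j$ be active. Then $\pi_j$ is finite, and the memberships in $M$ follow by subtracting a step from the $j$th coordinate of a feasible point. The remaining conditions on $j$ read

$$q_j(1)=g_j(1)=\pi_j\qquad(j\in A),$$

$$\limsup_{\delta\to0+}q_j(\delta)=\limsup_{\delta\to0+}g_j(\delta)=\pi_j\qquad(j\in B).$$

By (4), the middle member of each line may be deleted. By Lemma 3, what is left is equivalent to (2): take $\theta=1$ for $j\in A$, and let $\theta\to0+$ for $j\in B$. Lemma 1 finishes the proof. Q.E.D.

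With finitely many variables, the infimum in (2) is attained. A *slice* of $S(d)$ is a nonempty set obtained from $S(d)$ by fixing all the integer variables.

**Theorem 5:** *For bounded constraints with $A\cup B$ finite, (1) is minimal if and only if 1) and 2) hold together with the following condition.*

*3)′ Each inactive $j\in B$ has $\pi_j=-\infty$. Each active $j\in B$ has $\pi_j>-\infty$ and, for all small $\delta>0$, satisfies $d-\delta m_j\in M$ and*

$$G(\delta m_j)+G(d-\delta m_j)=G(d). \tag{8}$$

*Moreover, if (1) is minimal and $\pi_j>-\infty$, then some tight point has $x_j>0$ (so $x_j\ge1$ if $j\in A$).*

**Proof:** Given 1), equation (8) says that $q_j(\delta)=g_j(\delta)$. So 3)′ implies 3), and sufficiency follows from Theorem 4.

Now let (1) be minimal and $\pi_j>-\infty$, so that $j$ is active. There are finitely many slices, and each is a polytope. Let $V\subseteq S(d)$ be the finite set of all their vertices. Suppose that no tight point has $x_j>0$. Then some $\varepsilon>0$ satisfies $s(x)\ge\varepsilon x_j$ on $V$, and hence on $S(d)\subseteq\operatorname{conv}V$. This contradicts (2).

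So there is a tight $x$ with $x_j>0$. By (3) and (4), $q_j(\delta)=g_j(\delta)=\pi_j$ for all steps $\delta\le x_j$, which gives (8). The other conditions come from Theorem 4. Q.E.D.

Boundedness enters Theorem 4 only through the right half of (6), so the sufficiency of the conditions does not depend on it.

The proof of Theorem 5 also gives the extension to unbounded programs, due to Blair [4], when $A\cup B$ is finite and the columns and $d$ are rational. For such data with $S(d)\neq\emptyset$, Meyer's theorem [9] provides finite sets $V\subseteq S(d)$ and $W\subseteq S(0)$ with $\operatorname{conv}S(d)=\operatorname{conv}V+\operatorname{cone}W$. Let (1) be minimal. Validity forces $\pi w\ge0$ on $W$, so some $v\in V$ is tight. Suppose that $j$ is active and no tight point has $x_j>0$. Then $w_j>0$ implies $\pi w>0$ for $w\in W$, since otherwise $v+w$ would be such a point. We can therefore choose $\varepsilon$ above so that also $\pi w\ge\varepsilon w_j$ on $W$, and (2) is again contradicted. The resulting tight points give $q_j=g_j=\pi_j$ at all small steps, and with it conditions 1), 2) and 3)′.

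Several of our ingredients are old. The ratio in (2) is the familiar one from the lifting of coefficients (see, e.g., Wolsey [10]). For integer columns, the equation $\pi_j=\sup_\delta q_j(\delta)$ corresponds to the generalized symmetry condition of Yıldız and Cornuéjols [11]. Jeroslow uses identity (3) for continuous columns, in the form of his function $H$, and he too lowers a coefficient by an amount computed from the bound on its variable.

The simplification lies in using (5) and (4) as the whole proof. The argument in [7] first develops the subadditivity of $G$, its maximality among subadditive functions, and the validity of subadditive cuts. The last two rest on the inequality $F(\lambda v)\le\lambda\bar F(v)$, which is proved elsewhere. That argument then treats integer and continuous columns separately, splits the continuous columns into two cases, and proves the converse with a second value function. Its finite case uses compactness and parametric linear programming.

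Here, identity (5) replaces the separate cases and the converse. Inequality (4), the only instance of subadditivity we use, supplies condition 1). Theorem 4 needs no outside result, and Theorem 5 needs only that a polytope is the convex hull of its vertices.

Later treatments of programs with finitely many variables include Blair [4], Bachem and Schrader [2], and Bachem, Johnson and Schrader [1]. For a self-contained proof in the different setting of the infinite group problem, see [3, Theorem 2.4]. We did not have the texts of [1], [2], [4], [11], or the journal version of [7], at hand. Our detailed comparison and our correction therefore refer to the 1975 report.

Jeroslow's geometric form of the result [7, Corollary 10] follows at once.

**Corollary 6:** *Let the constraints be bounded, let $A\cup B$ be finite and nonempty, and let every index be active. A valid inequality (1) is minimal if and only if it holds with equality at a strictly positive point of $\operatorname{conv}S(d)$.*

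**Proof:** If (1) is minimal, average the tight points given by Theorem 5. Conversely, a point as described is a convex combination of tight points, and for each $j$ one of these has $x_j>0$. Now apply Lemma 1. Q.E.D.

## Section 3: The Limit in Condition 3)

In [7], equation (7) is written with an ordinary limit. This is correct when $A$ is finite, whatever the size of $B$.

**Theorem 7:** *For bounded constraints with $A$ finite, Theorem 4 holds with $\lim$ in place of $\limsup$ in (7).*

**Proof:** Let (1) be minimal and let $j\in B$ be active. We must show that $q_j(\delta)\to\pi_j$ as $\delta\to0+$. There are finitely many slices, so (2) holds with $S(d)$ replaced by a single slice $C$. This slice is convex, and $\inf_C s=0$ because $x_j$ is bounded.

Given $\varepsilon>0$, choose $x\in C$ with $x_j>0$ and $s(x)\le\varepsilon x_j$. For any $0<\delta\le x_j$, choose $y\in C$ with $s(y)\le\varepsilon\delta$. The point

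$$z=(\delta/x_j)\,x+(1-\delta/x_j)\,y\in C$$

has $z_j\ge\delta$ and $s(z)\le2\varepsilon\delta$. By (3), $0\le\pi_j-q_j(\delta)\le2\varepsilon$. Q.E.D.

When $A$ is infinite, the limit can fail to exist, even with two rows, rational data, and one continuous variable.

**Example 8:** Choose distinct rationals $\alpha_1,\alpha_2,\dots$ in $(1/3,1/2)$, and put $\delta_n=1/n!$. Take $d=(1,0)$ and $\pi_0=0$. There are four integer variables for each $n\ge1$, and one continuous variable $r$:

| variable | column | coefficient in (1) |
|---|---|---|
| $t_n$ | $(\alpha_n,\ 0)$ | $0$ |
| $t_n'$ | $(1-\alpha_n,\ 0)$ | $0$ |
| $u_n$ | $(\alpha_n,\ \delta_n)$ | $-\delta_{n+1}$ |
| $u_n'$ | $(1-\alpha_n,\ -\delta_n)$ | $\delta_{n+1}$ |
| $r$ | $(0,\ 1)$ | $0$ |

Every integer column has its first entry in $(1/3,2/3)$. The first row therefore forces exactly two integer columns to be used, counted with multiplicity, and their first entries must be $\alpha_n$ and $1-\alpha_n$ for the same $n$. The second row excludes the pair $u_n,t_n'$. Listing only nonzero coordinates, $S(d)$ thus consists of the following points, for $n\ge1$:

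- $t_n=t_n'=1$, with slack $0$;
- $u_n=u_n'=1$, with slack $0$;
- $t_n=u_n'=1$ and $r=\delta_n$, with slack $\delta_{n+1}$.

All variables are active and at most $1$, and $G(d)=0$. Each integer variable is positive at a tight point, so it satisfies (2). The variable $r$ satisfies (2) because $\delta_{n+1}/\delta_n=1/(n+1)\to0$. By Lemma 1, the inequality is minimal.

However, (3) gives

$$q_r(\delta)=-\delta_{n+1}/\delta\qquad\text{for }\delta_{n+1}<\delta\le\delta_n.$$

Hence $q_r(\delta_n)\to0$, while $q_r(2\delta_{n+1})=-1/2$ for all $n$. The quotient in (7) has no limit.

The faulty step in [7] is at the end of Case 2 in the proof of Theorem 8. In our notation, it is shown there that $\liminf(\pi_j-q_j(\delta))=0$, and concluded that $\liminf q_j(\delta)=\pi_j$. Only $\limsup q_j(\delta)=\pi_j$ follows.
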